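# Which Non-Concave Prospect Theoretic Games Allow Private Learning of Global Equilibria?

Claude

*Autonomous unpublished manuscript*

## Abstract

A potential game with prospect theoretic agents can have many equilibria, and the preferences that decide which one is best are private. We determine, for games with bounded influence, when $N$ agents with arbitrary preferences can privately come within $o(N)$ of the maximum potential. Without a trusted coordinator, this is possible if and only if the marginal benefits of the game have Gaussian width $o(N)$. One noisy message per agent then suffices. Under pure differential privacy, neither interaction, nor a trusted coordinator, nor a Polyak–Łojasiewicz (PŁ) inequality enlarges this class of games. Under approximate differential privacy, a trusted coordinator does enlarge it. A large game can then be solved for worst-case preferences if and only if agents with independent random preferences lose only $o(N)$ by not communicating at all. Examples show that the two criteria differ, and that both can fail for a concave collective benefit.

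## 1 Introduction

Prospect theory (PT) describes agents who weigh gains and losses differently and who distort probabilities. When such agents share a collective benefit, they play a potential game whose potential is usually not concave. Local improvement may then stop at a poor equilibrium. Reaching the best one requires information about preferences that the agents may wish to hide.

Ashok Krishnan, Malfoy, Le Cadre and Bušić [1] proposed a distributed, noisy minorization-maximization scheme for this problem. Their convergence proof assumes a proximal PŁ inequality, under which every stationary point is a global maximizer. They leave a formal privacy guarantee to future work. The underlying question is therefore open: in which games can a potential maximizing equilibrium be learned privately?

We answer this question for large populations, with differential privacy as the guarantee and with no assumption on the preferences. There are two answers, one for pure and one for approximate privacy. Each is a necessary and sufficient condition on the public collective benefit.

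### 1.1 Literature Review

Global convergence in the PT model has been obtained by regularizing the potential until it is concave [2], and under the proximal PŁ inequality [1, 5]. Trade-offs between privacy and accuracy in convex distributed optimization appear in [6, 7].

Kearns, Pai, Roth and Ullman [8] introduced joint differential privacy and used it to compute correlated equilibria of large games. Jointly private algorithms are also known for Nash equilibria of congestion games [9], for equilibrium selection in games with a low-dimensional aggregate [10], and for separable convex programs [11]. Cummings et al. [12] showed that a short coordinating broadcast is sufficient for pure joint privacy. Liu, Farina and Ozdaglar [13] give worst-case impossibility results and algorithms for polymatrix games. These works provide sufficient conditions or hard instances. We know of no earlier characterization of the games whose global optimum can be learned privately. For other tasks, trust and interaction can give exponential gains [14, 15].

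Our first criterion is a version of *gradient complexity*. It was developed for mean-field approximations by Chatterjee and Dembo [16] and Eldan [17], and further by Austin [18] and Augeri [19]. Our second criterion comes from team theory, where Arrow and Radner [20] studied the per capita value of communication in large teams.

The proofs borrow several ideas. Lemma 3 is a form of the duality for random utilities in [21]. Lemma 4 adapts the projection mechanism [22, 23]. Theorem 6 combines group privacy with an information bound in the style of [24]. Lemma 8 uses a leave-one-out argument like that of [16]. Counting only near-optimal candidates in private selection goes back at least to [25].

Our contributions are the following.

1. We show that sublinear gradient complexity characterizes learning under local privacy and under pure joint privacy (Theorem 7). The condition is necessary even for strongly concave potentials.
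2. We show that a sublinear value of communication characterizes learning under approximate joint privacy in large games (Theorem 10). The proof also upgrades stability in total variation to privacy with exponentially small $\delta$.
3. We separate the two criteria. For the quadratic model of [1], we obtain a one-round private protocol with a polynomial rate and no PŁ assumption (Section 7).

The results concern information. We make no claim about the coordinator's running time.

## 2 Overview of Prospect Theory and Privacy

An agent who chooses $t\in[0,1]$ receives a reward $\mathcal R_i(t,\xi_m)$ in scenario $m$. Under PT [3], the choice is worth $\sum_m\tilde q_mV_i(\mathcal R_i(t,\xi_m))$, where $V_i$ is S-shaped and $\tilde q$ is a distorted probability vector. This function of $t$ can have any shape. For example, with $V_i=\operatorname{arsinh}$ and $\mathcal R_i=\sinh(h(t)+\xi)$, it equals $h(t)$ up to a constant.

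We therefore call any continuous $f_i:[0,1]\to\mathbb R$ a *preference*. By uniform approximation, allowing only smooth preferences would change neither characterization.

**Definition 1.** A *mechanism* is a randomized map from $f=(f_1,\dots,f_N)$ to $x\in[0,1]^N$. It is *$(\varepsilon,\delta)$-jointly private* [8] if
$$\mathbb P_f(x_{-i}\in E)\le e^\varepsilon\,\mathbb P_{f'}(x_{-i}\in E)+\delta$$
for every $i$, every event $E$, and all $f,f'$ that differ only in coordinate $i$.

**Definition 2.** In a *one-round $\varepsilon$-local protocol*, each agent sends one random message. Its law changes by a factor of at most $e^\varepsilon$ when that agent's preference changes. The coordinator broadcasts a function of the messages. Each agent then acts using the broadcast, its own preference and fresh randomness.

We use composition of privacy guarantees and three other standard facts [11, 26, 27]. The *sensitivity* of a quantity is its largest change when one preference changes.

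- **Billboard lemma.** If each agent acts on its own preference and an $(\varepsilon,\delta)$-differentially private broadcast, the mechanism is $(\varepsilon,\delta)$-jointly private. This covers local protocols with any number of rounds.
- **Exponential mechanism.** Given $M$ scores $S$ of sensitivity $\Delta$, sampling with weights $e^{\varepsilon S/(2\Delta)}$ is $(\varepsilon,0)$-private. With probability at least $1-\rho$, the selected score is within $(2\Delta/\varepsilon)\log(M/\rho)$ of the best.
- **Gaussian mechanism.** For $\varepsilon<1$, adding $N(0,\rho^2I)$ noise to a vector of Euclidean sensitivity $\Delta$ is $(\varepsilon,\,2e^{-\varepsilon^2\rho^2/(2\Delta^2)})$-private.

Throughout, $Z$ is an array of independent standard Gaussians and $\sigma$ is an array of independent uniform signs. We need Talagrand's Sudakov minoration for signs [28, Chapter 5]. There is a universal $c_0\in(0,1]$ such that, if $y^1,\dots,y^M\in[-1,1]^n$ have pairwise Euclidean distances at least $D$, then
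$$\mathbb E\max_j\langle\sigma,y^j\rangle\ge c_0\min\{D\sqrt{\log M},\,D^2\}.\tag{1}$$

## 3 Game Model

We use the model of [1], with action intervals scaled to $[0,1]$. Up to a positive weight, agent $i$ has utility $J(x)+f_i(x_i)$. The collective benefit $J$ is public and the preference $f_i$ is private.

**Assumption 1 (Bounded influence).** $J$ is twice continuously differentiable, and $|\partial_i\partial_jJ|\le A_{ij}$ on $[0,1]^N$ for a symmetric matrix $A$ with row sums at most $1$. The game is *large* if also $A_{ij}\le1/N$ for $i\ne j$.

This assumption holds throughout. Other constants reduce to $1$ by scaling. By moving a linear term into the preferences, we also assume $\nabla J(0)=0$, so that $|\partial_iJ|\le1$.

### Potential Structure

The game has a weighted potential [4] and an optimality gap,
$$\Phi_f(x)=J(x)+\sum_if_i(x_i),\qquad g_f(x)=\max\Phi_f-\Phi_f(x).$$
A mechanism is *$\alpha$-accurate* if $\mathbb E\,g_f(x)\le\alpha N$ for every $f$. Accuracy also controls the incentives to deviate, $r_i(x)=\max_t\Phi_f(t,x_{-i})-\Phi_f(x)$.

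**Lemma 1.** If $\mathbb E\,g_f(x)\le\alpha N$ with $0<\alpha\le1$, then $\mathbb E\sum_ir_i(x)\le2\sqrt\alpha N$. This also holds when $f$ is random, and when actions are restricted to a finite set.

*Proof.* Moving all agents in a set $I$ to their best responses to $x$ raises the potential by at least $\sum_{i\in I}r_i-\sum_{\{i,j\}\subseteq I,\,i\neq j}A_{ij}$. Include each agent in $I$ independently with probability $\sqrt\alpha$. This gives $g_f(x)\ge\sqrt\alpha\sum_ir_i-\alpha N/2$. Take expectations. ∎

Our two criteria use the following quantities.

**Definition 3.** The *gradient complexity* of $J$ is
$$w(J)=\sup_{t\in[0,1]}\mathbb E\max_{x\in[0,1]^N}\sum_iZ_i\,\partial_iJ(t,x_{-i}).$$

**Definition 4.** A *silent rule* chooses each $x_i$ from agent $i$'s own preference and private randomness. The *value of communication* is
$$v(J)=\sup_{\text{law of }f}\ \inf_{\text{silent rules}}\mathbb E\,g_f(x).$$
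The supremum is over independent $f_1,\dots,f_N$ with $\mathbb E\|f_i\|_\infty<\infty$. The rule may depend on their laws.

Neither quantity changes when a function $\sum_ih_i(x_i)$ is added to $J$.

## 4 Coordination by Prices

### 4.1 Finite actions

For finite $G\subset[0,1]$ and $u_1,\dots,u_N\in\mathbb R^G$, write $\Phi_u(a)=J(a)+\sum_iu_i(a_i)$ for $a\in G^N$. Let
$$G_k=\{0,1/k,\dots,1\},\qquad T_k=\{0,-1/k,\dots,-1\}^{G_k}.$$

**Lemma 2.**

(i) Each preference $f_i$ determines a type $\theta_i\in T_k$ and a map $\hat x_i:G_k\to[0,1]$ such that $g_f(\hat x(a))\le\max\Phi_\theta-\Phi_\theta(a)+2N/k$ for all $a$.

(ii) Each $u_i\in\mathbb R^G$ determines a preference $f_i$ and a map $\hat a_i:[0,1]\to G$ such that $\max\Phi_f=\max\Phi_u$ and $\Phi_u(\hat a(x))\ge\Phi_f(x)$ for all $x$.

*Proof.* (i) Normalize $\max f_i=0$. For $t\in[0,1]$, put $\bar f_i(t)=\max_y\{f_i(y)-|y-t|\}$, and let $\hat x_i(t)$ be a maximizer. Then $\bar f_i\ge f_i$, and $\bar f_i$ is $1$-Lipschitz with values in $[-1,0]$. Since $|\partial_iJ|\le1$, we have $\Phi_f(\hat x(x))\ge\Phi_{\bar f}(x)$. Obtain $\theta_i$ by rounding $\bar f_i$ down on $G_k$. Rounding a maximizer of $\Phi_f$ to the grid gives $\max\Phi_f\le\max\Phi_\theta+2N/k$.

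(ii) Put $f_i(t)=\max_{y\in G}\{u_i(y)-|y-t|\}$, and let $\hat a_i(t)$ be a maximizer. The inequality follows from $|\partial_iJ|\le1$. Since $f_i\ge u_i$ on $G$, the maxima agree. ∎

### 4.2 Prices and logit responses

A *mixed profile* $\mu$ assigns to each agent a law $\mu_i$ on $G$. For independent $a_i\sim\mu_i$, define
$$J(\mu)=\mathbb EJ(a),\qquad P_i(\mu)(t)=\mathbb E[J(t,a_{-i})-J(0,a_{-i})].$$
The *price* $P_i(\mu)$ does not depend on $\mu_i$. Write $e_a$ for the mixed profile concentrated at $a$. All vectors $P(\mu)$ lie in
$$\mathcal P=\operatorname{conv}\{P(e_a):a\in G^N\}\subseteq[-1,1]^{N\times G}.$$
Differentiating along a segment gives
$$J(\nu)-J(\mu)=\langle q,\nu-\mu\rangle,\qquad q=\int_0^1P(\mu+\tau(\nu-\mu))\,d\tau\in\mathcal P.\tag{2}$$
In a large game, coupling the actions coordinate by coordinate gives
$$\|P(\mu)-P(\nu)\|_\infty\le\|\mu-\nu\|_1/N.\tag{3}$$

Fix $\beta\ge1$. For $h\in\mathbb R^G$, let $\psi(h)=\beta^{-1}\log\sum_te^{\beta h(t)}$ and $b=\nabla\psi$. The Jacobian $Db$ is symmetric and satisfies
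$$\|Db(h)y\|_1\le\beta\|y\|_\infty.\tag{4}$$
Let the variables $\gamma_i(t)$ be independent centered Gumbel variables of scale $1/\beta$. Then $\arg\max(h+\gamma_i)$ has law $b(h)$, and $\mathbb E\max(h+\gamma_i)=\psi(h)$.

A *population* $\lambda$ consists of finitely supported laws $\lambda_i$ on $\mathbb R^G$. For independent $\theta_i\sim\lambda_i$ and $p\in\mathbb R^{N\times G}$, put
$$\Psi_i(p_i)=\mathbb E\psi(\theta_i+p_i),\qquad\mu_i^\lambda(p)=\nabla\Psi_i(p_i),$$
$$W_\lambda(p)=J(\mu^\lambda(p))-\langle p,\mu^\lambda(p)\rangle+\sum_i\Psi_i(p_i).$$
Let $W_\lambda^*$ be the supremum of $\mathbb E\Phi_{\theta+\gamma}(a)$ over silent rules, where agent $i$ sees $(\theta_i,\gamma_i)$.

**Lemma 3.**

(i) The rule $a_i=\arg\max(\theta_i+\gamma_i+p_i)$ satisfies $\mathbb E\Phi_{\theta+\gamma}(a)=W_\lambda(p)$ and $\mathbb E\Phi_\theta(a)\ge W_\lambda(p)-N\beta^{-1}\log|G|$.

(ii) There is $p^*\in\mathcal P$ with $p^*=P(\mu^\lambda(p^*))$ and $W_\lambda(p^*)=W_\lambda^*=\max_pW_\lambda(p)$.

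*Proof.* (i) The actions are independent with laws $\mu_i^\lambda(p)$, and $\mathbb E(\theta_i+\gamma_i+p_i)(a_i)=\Psi_i(p_i)$. Also, $\mathbb E\gamma_i(a_i)\le\psi(0)=\beta^{-1}\log|G|$.

(ii) Let $\Gamma_i(\nu_i)=\inf_h\{\Psi_i(h)-\langle h,\nu_i\rangle\}$. A silent rule with action laws $\nu_i$ has value at most $J(\nu)+\sum_i\Gamma_i(\nu_i)$. This expression is upper semicontinuous, so it has a maximizer $\nu$. Put $p^*=P(\nu)$.

Since $J$ is affine in each $\nu_i$, the law $\nu_i$ maximizes $\langle p_i^*,\cdot\rangle+\Gamma_i$. That function is at most $\Psi_i(p_i^*)$, with equality at $\nabla\Psi_i(p_i^*)$ by convexity. So equality holds at $\nu_i$, which means that $h=p_i^*$ attains the infimum defining $\Gamma_i(\nu_i)$. Hence $\nu_i=\nabla\Psi_i(p_i^*)$, and the upper bound equals $W_\lambda(p^*)$. By (i), $W_\lambda(p)\le W^*_\lambda$ for every $p$. ∎

## 5 Learning without a Trusted Coordinator

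### 5.1 A one-round protocol

The coordinator fits a synthetic population to the noisy messages and announces the price that is optimal for it.

**Lemma 4.** Let $T\subset\mathbb R^G$ be finite, let agent $i$ know a law $\lambda_i$ on $T$, and let $0<\varepsilon\le1$. One round of $\varepsilon$-local messages yields $\hat p\in\mathcal P$ with
$$\mathbb E[W_\lambda^*-W_\lambda(\hat p)]\le200\,\beta\,|G|\sqrt{|T|}\;w(J)/\varepsilon.$$

*Proof.* Agent $i$ sends independent signs $Y_{i\theta}$, $\theta\in T$, with means $\varepsilon\lambda_i(\theta)/3$. Changing $\lambda_i$ changes the log-likelihood by at most $(2\varepsilon/3)/(1-\varepsilon/3)\le\varepsilon$. The array $\tilde\lambda=3Y/\varepsilon$ has mean $\lambda$.

For $z\in\mathbb R^{N\times T}$ and $p,q\in\mathcal P$, define
$$F_z(p,q)=\sum_{i,\theta}z_{i\theta}\big[\psi(\theta+p_i)+\langle q_i-p_i,b(\theta+p_i)\rangle\big].$$
Then $\|z\|_*=\max F_z-\min F_z$ is a seminorm. The coordinator chooses a population $\hat\lambda$ on $T$ minimizing $\|\hat\lambda-\tilde\lambda\|_*$, and a maximizer $\hat p\in\mathcal P$ of $W_{\hat\lambda}$.

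By (2), for each $p\in\mathcal P$ there is $q\in\mathcal P$ with $W_\lambda(p)-W_{\hat\lambda}(p)=F_{\lambda-\hat\lambda}(p,q)$. Applying this at $p^*$ and at $\hat p$ gives
$$W_\lambda^*-W_\lambda(\hat p)\le\|\lambda-\hat\lambda\|_*\le2\|\tilde\lambda-\lambda\|_*.$$
By symmetrization and the comparison of signs with Gaussians,
$$\mathbb E\|\tilde\lambda-\lambda\|_*\le\frac6\varepsilon\,\mathbb E\|\sigma\|_*\le\frac{12}\varepsilon\sqrt{\frac\pi2}\;\mathbb E\max F_Z.$$

The bracket defining $F_z$ has gradient $Db(\theta+p_i)(q_i-p_i)$ in $p_i$ and gradient $b(\theta+p_i)$ in $q_i$. By (4), it is $3\beta$-Lipschitz in $(p_i,q_i)$ for the Euclidean norm. The Sudakov–Fernique inequality therefore gives
$$\mathbb E\max F_Z\le6\beta\sqrt{|T|}\;\mathbb E\max_{p\in\mathcal P}\langle Z,p\rangle.$$
Finally, $P_i(e_a)(t)=\int_0^t\partial_iJ(\tau,a_{-i})\,d\tau$. Maximizing separately for each $t$ and $\tau$ bounds the last expectation by $|G|w(J)$. ∎

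**Theorem 5.** For every integer $k\ge1$ and $0<\varepsilon\le1$, there is a one-round $\varepsilon$-local protocol such that, for all preferences,
$$\mathbb E\,g_f(x)\le\frac{3N}k+\frac{C_k\,w(J)}\varepsilon,\qquad C_k=200k^2(k+1)^{(k+3)/2}.$$
If $J$ is affine in each coordinate, one may take $C_k=700k^{3/2}$.

*Proof.* Apply Lemma 4 with $G=G_k$, $T=T_k$, $\beta=k^2$, and $\lambda_i$ concentrated at the type $\theta_i$ of $f_i$. Constant rules show that $W_\lambda^*\ge\max\Phi_\theta$. Agent $i$ draws $a_i\sim b(\theta_i+\hat p_i)$ and plays $\hat x_i(a_i)$. Lemmas 2(i) and 3(i) give the bound, since $\beta^{-1}\log|G|\le1/k$.

Now let $J$ be affine in each coordinate. By the proof of Lemma 2(i), we may assume that $f_i$ is $1$-Lipschitz. Normalize $f_i(0)=0$, and let $F_i$ be the concave envelope of $f_i$, which is also $1$-Lipschitz. Take $G=\{0,1\}$ and $\beta=k$. For $U_i$ uniform on $[0,1]$, let $\theta_i(0)=0$, and let $\theta_i(1)$ be $F_i'(U_i)$ rounded down to a multiple of $1/k$. Let $\lambda_i$ be the law of $\theta_i$, so that $|T|=2k+1$.

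For any $x$, the silent rule $a_i=\mathbf 1\{U_i\le x_i\}$ has value at least $J(x)+\sum_iF_i(x_i)-N/k$. Hence $W_\lambda^*\ge\max\Phi_f-N/k$.

Given $\hat p$, put $m_i=\mu_i^\lambda(\hat p)(1)$. Agent $i$ plays a random $x_i$ with mean $m_i$ and $\mathbb Ef_i(x_i)=F_i(m_i)$. The expected potential is $J(m)+\sum_iF_i(m_i)$. Since $F_i'$ is nonincreasing, every binary $a_i$ with mean $m_i$ satisfies $\mathbb E\theta_i(a_i)\le F_i(m_i)$. By Lemma 3(i), the expected potential is thus at least $W_\lambda(\hat p)-N/k$. Lemma 4 completes the proof. ∎

### 5.2 The converse

To bound $w(J)$, we use a few agents as probes. Their actions reveal the marginal benefits created by everyone else.

**Theorem 6.** Let $K\ge2$. Suppose that an $(\varepsilon,0)$-jointly private mechanism is $\alpha$-accurate on the preferences
$$f_i^y(t)=-\tfrac K2(t-y_i)^2,\qquad y\in[0,1]^N.\tag{5}$$
Then $w(J)/N\le3/K+2K\sqrt\alpha+\sqrt{2K\varepsilon}$.

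*Proof.* Fix $t$, and let $t'$ be the nearest point of $[1/K,1-1/K]$. Put $h_i(y)=\partial_iJ(t,y_{-i})$, and let $y=y(Z)$ maximize $\langle Z,h(y)\rangle$. Independently of $Z$, form a set $I$ by including each agent independently with probability $1/K$. Let $z_i=t'$ on $I$ and $z_i=y_i$ elsewhere. Run the mechanism on $f^z$ to obtain $x$.

The potential is $(K-1)$-strongly concave. Its maximizer $x^*$ therefore satisfies $\mathbb E\|x-x^*\|_2^2\le2\alpha N/(K-1)$. Moreover, $x_i^*$ is the projection of $z_i+\partial_iJ(x^*)/K$ onto $[0,1]$. Thus $\|x^*-z\|_\infty\le1/K$, and $K(x_i^*-t')=\partial_iJ(x^*)$ for $i\in I$.

For $i\in I$, let $\hat h_i$ be $K(x_i-t')$ clipped to $[-1,1]$. Comparing $\partial_iJ$ at $(t,y_{-i})$, at $z$ and at $x^*$ gives
$$|h_i(y)-\hat h_i|\le\frac2K+\sum_{j\in I\setminus\{i\}}A_{ij}+K|x_i-x_i^*|.$$
Using Cauchy–Schwarz on the last term,
$$\mathbb E\sum_{i\in I}Z_i(h_i(y)-\hat h_i)\le\frac{3N}{K^2}+2N\sqrt\alpha.\tag{6}$$

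Given $I$, the vector $\hat h$ is a function of $x_I$. Change the coordinates $z_j$, $j\notin I$, to zero one at a time. By joint privacy, the law of $\hat h$ given $(Z,I)$ is at most $e^{\varepsilon N}$ times a law that depends only on $I$. Hence, for $\tau>0$,
$$\mathbb E\Big[\exp\Big(\tau\sum_{i\in I}Z_i\hat h_i\Big)\,\Big|\,I\Big]\le\exp(\varepsilon N+\tau^2|I|/2).$$
Apply Jensen's inequality, average over $I$, and optimize $\tau$. This gives $\mathbb E\sum_{i\in I}Z_i\hat h_i\le N\sqrt{2\varepsilon/K}$. Add this to (6), and use $\mathbb E\sum_{i\in I}Z_ih_i(y)=K^{-1}\mathbb E\langle Z,h(y)\rangle$. ∎

**Theorem 7 (Pure privacy).** Let $J_N$ be a sequence of $N$-agent benefits satisfying Assumption 1. The following are equivalent.

(a) $w(J_N)=o(N)$.

(b) For all $\varepsilon,\alpha>0$ and all sufficiently large $N$, there is an $\alpha$-accurate one-round $\varepsilon$-local protocol.

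(c) For all $\varepsilon,\alpha>0$ and all sufficiently large $N$, there is an $\alpha$-accurate $(\varepsilon,0)$-jointly private mechanism.

(d) For each $K\ge2$, statement (c) holds when the preferences are restricted to (5).

*Proof.* Theorem 5 with $k>3/\alpha$ shows that (a) implies (b). The billboard lemma gives (c), which contains (d). Under (d), Theorem 6 bounds $\limsup w(J_N)/N$. Let $\alpha,\varepsilon\to0$ and then $K\to\infty$ to obtain (a). ∎

The potentials in (d) are strongly concave with condition number at most $3$, so they satisfy the proximal PŁ inequality [5]. If a benefit can be handled with pure privacy for these preferences, it can be handled for all PT preferences in one round.

## 6 Learning with a Trusted Coordinator

We now allow $\delta>0$. In this section the game is large, $G=G_k$, and $\beta=k^2$.

### 6.1 Privacy limits the value of communication

**Lemma 8.** If an $\alpha$-accurate $(0,\delta)$-jointly private mechanism exists, with $0<\alpha\le1$, then for every $k$,
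$$v(J)\le\big(3/k+14\delta+13k\alpha^{1/4}\big)N+4k^2.$$

*Proof.* Take independent preferences. Let $\theta_i\sim\lambda_i$ be their types, and put $u=\theta+\gamma$. Running the mechanism on $u$ through Lemma 2(ii) gives $a\in G^N$ with $\mathbb E[\max\Phi_u-\Phi_u(a)]\le\alpha N$.

For fixed $u_{-i}$, changing $u_i$ moves the law of $a_{-i}$ by at most $\delta$ in total variation. Since the $u_j$ are independent,
$$\text{the law of }(u_i,a_{-i})\text{ is within }\delta\text{ of the product of its marginals.}\tag{7}$$

Put $p=P(e_a)$, $\mu=\mu^\lambda(p)$ and $a_i^\sharp=\arg\max(u_i+p_i)$. Both $p_i$ and $\mu_i$ are functions of $a_{-i}$.

For fixed $h$, an action $t$ wins in $h+\gamma_i$ by more than $\tau$ with probability at least $e^{-\beta\tau}b(h)(t)$. So the winning margin is at most $\tau$ with probability at most $\beta\tau$. If $a_i\ne a_i^\sharp$, then either the margin in $u_i+p_i$ is at most $\tau$, or $r_i>\tau$. By (7) and Lemma 1, with $\tau=\alpha^{1/4}/k$,
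$$\sum_i\mathbb P(a_i\ne a_i^\sharp)\le\big(\beta\tau+\delta+2\sqrt\alpha/\tau\big)N=\big(\delta+3k\alpha^{1/4}\big)N.\tag{8}$$

Let $q$ be given by (2) with $\nu=e_a$. Then
$$\Phi_u(a)-W_\lambda(p)\le\sum_i\big[\max(u_i+p_i)-\Psi_i(p_i)\big]+\sum_i\langle q_i-p_i,e_{a_i}-\mu_i\rangle.$$
Each term of the first sum has expectation at most $2\delta$. To see this, apply (7) to $\max(u_i+p_i)-\max u_i$, which lies in $[-1,1]$.

For the second sum, let $q_i'$ be $q_i$ recomputed after setting $a_i=0$. By (3) and (4), this changes $p$ by at most $2/N$ in supremum norm, and each $\mu_j$ by at most $2\beta/N$ in $\ell_1$. As $P_i$ ignores coordinate $i$, (3) gives $\|q_i-q_i'\|_\infty\le2\beta/N$. Therefore
$$\langle q_i-p_i,e_{a_i}-\mu_i\rangle\le\frac{4\beta}N+4\cdot\mathbf 1\{a_i\ne a_i^\sharp\}+\langle q_i'-p_i,e_{a_i^\sharp}-\mu_i\rangle.$$
The last term is a function of $(u_i,a_{-i})$ bounded by $4$. It has mean zero under the product law, because $q'_i$ depends only on $a_{-i}$. By (7), its expectation is at most $8\delta$.

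Combining these bounds with (8), and using Jensen's inequality to remove $\gamma$,
$$\mathbb E\max\Phi_\theta\le\mathbb E\max\Phi_u\le W_\lambda^*+\big(14\delta+13k\alpha^{1/4}\big)N+4k^2.$$
By Lemma 3, the silent response to $p^*$ achieves $\mathbb E\Phi_\theta\ge W_\lambda^*-N/k$. Lemma 2(i) turns it into a silent rule for the original preferences, at a further cost of $2N/k$. ∎

### 6.2 Counting near-optimal prices

For the other direction, the coordinator must select a price privately. The set $\mathcal P$ may contain exponentially many well-separated points. We show that few of them are nearly optimal for any one type profile.

Fix
$$\rho=k^{-5},\qquad d=\frac{\rho}{2(k+1)},\qquad s=\frac{c_0d}{15\beta^2},\qquad C=\frac{16}{(c_0sd)^2}.$$
These constants depend only on $k$, and $s\le\rho/4$. For $\theta\in T_k^N$, consider the population in which agent $i$ has type $\theta_i+s\sigma_i$, with $\sigma_i$ uniform on $\{-1,1\}^G$. Write $\mu^\theta$, $W_\theta$ and $W_\theta^*$ for the associated quantities. Define a score on $\mathcal P$ by
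$$S_\theta(p)=W_\theta(p)-N\|p-P(\mu^\theta(p))\|_\infty.$$
By Lemma 3, $\max S_\theta=W_\theta^*\ge\max\Phi_\theta$.

The score has sensitivity at most $6$. Indeed, changing $\theta_i$ changes the three terms of $W_\theta$ by at most $1$, $2$ and $1$. By (3), it changes the penalty by at most $2$.

For $\zeta>0$, let $\mathcal E_\theta=\{p\in\mathcal P:S_\theta(p)\ge W_\theta^*-\zeta N\}$. Every $p\in\mathcal E_\theta$ satisfies
$$W_\theta(p)\ge W_\theta^*-\zeta N,\qquad\|p-P(\mu^\theta(p))\|_\infty\le\zeta.\tag{9}$$
For $p,p'\in\mathcal E_\theta$, inequalities (3) and (4) then give
$$\|p-p'\|_\infty\le2\zeta+\frac1N\|\mu^\theta(p)-\mu^\theta(p')\|_1\le2\zeta+\frac\beta N\sum_i\|p_i-p_i'\|_\infty.\tag{10}$$

**Lemma 9.** Suppose that $\zeta\le s$, $C\zeta^2\le d^2/2$, $N\ge2/d^2$ and $v(J)\le\zeta N$. For every $\theta$, any $\mathcal M\subseteq\mathcal E_\theta$ whose points are more than $\rho$ apart in supremum norm satisfies $\log|\mathcal M|\le C\zeta^2N$.

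*Proof.* The idea is that a coordinator who sees $\sigma$ could profit by choosing among the prices in $\mathcal M$, while $v(J)$ limits that profit.

Put $n=N(k+1)$ and $L=\log|\mathcal M|$. It suffices to treat $L\le d^2n$. A larger set would contain $\lfloor e^{d^2n}\rfloor$ points, and this subset would violate the bound.

For $p\in\mathcal M$ and $y\in[-1,1]^{N\times G}$, let $\nu_i=b(\theta_i+sy_i+p_i)$ and
$$H_p(y)=J(\nu)-\langle p,\nu\rangle+\sum_i\psi(\theta_i+sy_i+p_i).$$
Independence across agents gives $\mathbb EH_p(\sigma)=W_\theta(p)$. Lemma 3(i), applied with $\sigma$ fixed, gives $H_p(\sigma)\le\mathbb E_\gamma\max\Phi_{\theta+s\sigma+\gamma}$.

The vectors $\theta_i+s\sigma_i+\gamma_i$ are independent. By Definition 4 and Lemma 2(ii), $\mathbb E\max\Phi_{\theta+s\sigma+\gamma}\le W_\theta^*+v(J)$. Together with (9), this yields
$$\mathbb E\max_{p\in\mathcal M}\{H_p(\sigma)-W_\theta(p)\}\le2\zeta N.\tag{11}$$

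We next separate the linear part of this process. Write
$$H_p(y)-W_\theta(p)=s\langle y,\mu^\theta(p)\rangle+R_p(y),$$
so that $\mathbb ER_p(\sigma)=0$. Differentiation gives
$$\nabla_{y_i}R_p=s\big[\nu_i-\mu_i^\theta(p)+Db(\theta_i+sy_i+p_i)(P_i(\nu)-p_i)\big].$$
By (4), $\|\nu_i-\mu_i^\theta(p)\|_1\le2\beta s$. By (3) and (9), $\|P(\nu)-p\|_\infty\le2\beta s+\zeta$. So every partial derivative of $R_p$ is at most $5\beta^2s^2$ in absolute value. By the bounded differences inequality, $R_p(\sigma)$ is subgaussian with variance proxy $n(5\beta^2s^2)^2$. Hence
$$\mathbb E\max_{p\in\mathcal M}\{-R_p(\sigma)\}\le5\beta^2s^2\sqrt{2nL}\le\tfrac12c_0sd\sqrt{nL}.\tag{12}$$

By (10), the vectors $\mu^\theta(p)$, $p\in\mathcal M$, are at least $\rho N/2$ apart in $\ell_1$. They are therefore at least $d\sqrt n$ apart in $\ell_2$. As $L\le d^2n$, inequality (1) gives
$$\mathbb E\max_{p\in\mathcal M}s\langle\sigma,\mu^\theta(p)\rangle\ge c_0sd\sqrt{nL}.$$
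With (11) and (12), we obtain $\frac12c_0sd\sqrt{nL}\le2\zeta N$. Thus $L\le C\zeta^2N$. ∎

The bound is quadratic in $\zeta$, and this is what makes private selection possible. A selection cost of order $\zeta^2N/\varepsilon$ fits within the slack $\zeta N$ for every $\varepsilon$, once $\zeta$ is small.

### 6.3 The mechanism

A net of $\mathcal E_\theta$ depends on the private types, so it cannot serve as the list of candidates. The mechanism instead selects approximate prices for a random sample of agents. It then recovers all other prices through statistics of low sensitivity.

Put $m=\lceil(2C\zeta^2N+\log(1/\rho))/\rho\rceil$ and $\ell=\zeta N/4$. The agents send their types $\theta_i\in T_k$ to the coordinator.

1. Draw agents $j_1,\dots,j_m$ independently and uniformly. For each array $c\in(\rho\mathbb Z\cap[-1,1])^{m\times G}$, form the cell
$$\mathcal P_c=\{p\in\mathcal P:\|p_{j_r}-c_r\|_\infty\le\rho\text{ for }r=1,\dots,m\}.$$
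These cells cover $\mathcal P$ and do not depend on $\theta$.
2. Select a nonempty cell with probability proportional to $\exp(\varepsilon M_c/24)$, where $M_c=\max_{\mathcal P_c}S_\theta$.
3. For every agent $j$ and action $t\in G$, compute
$$\bar p_j(t)=\frac1\ell\Big(\max_{p\in\mathcal P_c}\{S_\theta(p)+\ell\,p_j(t)\}-M_c\Big).$$
Broadcast $\hat p=\bar p+\rho Z$.
4. Agent $i$ draws $a_i\sim\mu_i^\theta(\hat p)$ and plays $\hat x_i(a_i)$. This uses only $f_i$ and the broadcast.

**Theorem 10 (Approximate privacy).** Let $J_N$ be a sequence of benefits of large games. The following are equivalent.

(a) $v(J_N)=o(N)$.

(b) For all $\varepsilon,\alpha>0$ there is $\kappa>0$ such that, for all sufficiently large $N$, there is an $\alpha$-accurate $(\varepsilon,e^{-\kappa N})$-jointly private mechanism.

(c) For all $\delta,\alpha>0$ and all sufficiently large $N$, there is an $\alpha$-accurate $(0,\delta)$-jointly private mechanism.

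*Proof.* Since $(\varepsilon,\delta)$-privacy implies $(0,\varepsilon+\delta)$-privacy, (b) implies (c). Under (c), apply Lemma 8 and let $N\to\infty$, then $\alpha,\delta\to0$, and then $k\to\infty$. This gives (a).

Now assume (a). We may take $\varepsilon\le1$. Fix $k\ge31/\alpha$. There are at most $(3/\rho)^{m(k+1)}$ cells, and
$$24\big(m(k+1)\log(3/\rho)+\log(1/\rho)\big)\le C'(\zeta^2N+1)$$
for a constant $C'$ depending only on $k$. Fix $\zeta>0$ with $\zeta\le s$, $C\zeta^2\le d^2/2$ and $\zeta\le\varepsilon/(4C')$. Take $N$ so large that Lemma 9 applies and $C'/\varepsilon\le\zeta N/4$.

*Privacy.* Step 2 is $(\varepsilon/2,0)$-private because $M_c$ has sensitivity at most $6$. For a fixed cell, each entry of $\bar p$ has sensitivity at most $12/\ell$. Its Euclidean sensitivity is thus at most $48\sqrt{k+1}/(\zeta\sqrt N)$. So Step 3 is $(\varepsilon/2,e^{-\kappa N})$-private for some $\kappa>0$ and all large $N$. Composition and the billboard lemma give the claimed privacy.

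*Near-optimal prices in one cell are close.* Let $\mathcal M$ be a maximal subset of $\mathcal E_\theta$ as in Lemma 9. Every point of $\mathcal E_\theta$ is within $\rho$ of $\mathcal M$.

Say that agent $j$ *distinguishes* $q,q'\in\mathcal M$ if $\|q_j-q_j'\|_\infty>4\rho$. Except with probability $|\mathcal M|^2e^{-\rho m}\le\rho$, every pair distinguished by more than $\rho N$ agents is distinguished by a sampled agent. Assume that this event holds.

Let $p,p'\in\mathcal E_\theta$ lie in one cell, and choose $q,q'\in\mathcal M$ within $\rho$ of them. No sampled agent distinguishes $q$ and $q'$. Hence $\sum_j\|q_j-q_j'\|_\infty\le6\rho N$, and so $\sum_j\|p_j-p_j'\|_\infty\le8\rho N$. By (10),
$$\|p-p'\|_\infty\le9\beta\rho.\tag{13}$$

*The broadcast is close to a near-optimal price.* Except with probability $\rho$, the selected cell has
$$M_c\ge W_\theta^*-C'(\zeta^2N+1)/\varepsilon\ge W_\theta^*-\zeta N/2.$$
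Assume this as well. Let $p^0$ maximize $S_\theta$ on the cell, so that $p^0\in\mathcal E_\theta$. Fix $(j,t)$, and let $p^1$ attain the maximum in Step 3. Then $S_\theta(p^1)\ge M_c-2\ell$, so $p^1\in\mathcal E_\theta$. The optimality of $p^0$ and $p^1$ gives
$$p_j^0(t)\le\bar p_j(t)\le p_j^1(t).$$
By (13), $\|\bar p-p^0\|_\infty\le9\beta\rho$. Since $\mathbb E\|Z_i\|_\infty\le\sqrt{k+1}\le2\beta$, averaging over $Z$ gives $\mathbb E\|\hat p_i-p_i^0\|_\infty\le11\beta\rho$.

*Accuracy.* The expectation of $\Phi_\theta$ under a mixed profile $\mu$ is $J(\mu)+\langle\theta,\mu\rangle$. By (2), this is $2$-Lipschitz in $\ell_1$. By Lemma 3(i) and (9), its value at $\mu^\theta(p^0)$ is at least
$$W_\theta(p^0)-N/k-sN\ge\max\Phi_\theta-3N/k.$$
By (4), replacing $p^0$ with $\hat p$ costs at most $22\beta^2\rho N$ in expectation. The two failure events cost at most $4\rho N$, because $\Phi_\theta$ varies by at most $2N$. Lemma 2(i) adds $2N/k$. Since $\beta^2\rho=1/k$, we conclude that $\mathbb E\,g_f(x)\le31N/k\le\alpha N$. ∎

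Condition (a) refers only to independent preferences with known laws. The mechanism uses no prior and is accurate for every preference profile.

## 7 Examples

**Quadratic benefits.** For $J(x)=-\frac12x^\top Qx$ with $Q$ symmetric, maximizing coordinate by coordinate gives
$$w(J)=\frac1{\sqrt{2\pi}}\sum_j\Big(\sum_{i\ne j}Q_{ij}^2\Big)^{1/2}.$$
The example in [1] combines a diagonal term with the Laplacian of a complete graph. With edge weights of order $1/N$, it has $w(J)=O(\sqrt N)$. Moving the diagonal into the preferences makes $J$ affine in each coordinate. Optimizing $k$ in Theorem 5 gives a one-round $\varepsilon$-local protocol with
$$\mathbb E\,g_f(x)/N=O\big((\varepsilon^2N)^{-1/5}\big).$$
This holds for all value functions, reference points and probability weights.

**Concave benefits with small curvature.** The second criterion can be checked without estimating any complexity.

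**Corollary 11.** If $J$ is concave and all its second derivatives are at most $1/N$ in absolute value, then $v(J)\le1/8$. Hence Theorem 10(b) holds for every sequence of such benefits.

*Proof.* Let $x^*$ maximize $\Phi_f$, and put $\bar x=\mathbb Ex^*$. Agent $i$ independently draws $x_i$ from the conditional law of $x_i^*$ given $f_i$. This rule is silent, and $\mathbb Ef_i(x_i)=\mathbb Ef_i(x_i^*)$. Concavity gives $\mathbb EJ(x^*)\le J(\bar x)$. Replacing the independent $x_i$ by their means one at a time gives $|\mathbb EJ(x)-J(\bar x)|\le\sum_i\operatorname{Var}(x_i)/(2N)\le1/8$. ∎

**Separating the criteria.** Let $\mathcal C\subseteq\{-1,1\}^N$ be a maximal set with pairwise inner products at most $N/2$. Hoeffding's inequality and maximality give $|\mathcal C|\ge e^{N/8}$. Its points are at least $\sqrt N$ apart, so (1) gives
$$\mathbb E\max_{c\in\mathcal C}\langle\sigma,c\rangle\ge c_0N/\sqrt8.\tag{14}$$
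Define
$$\chi(r)=\tfrac16\max\{r-\tfrac34,0\}^3,\qquad B(x)=N\sum_{c\in\mathcal C}\chi\big(\langle c,2x-\mathbf 1\rangle/N\big).$$
At most one term is nonzero at any $x$, because $\|c+c'\|_1\le3N/2$ for distinct $c,c'$. Thus $B$ is convex and $|\partial_i\partial_jB|\le1/N$.

**Theorem 12.** We have $w(B)=w(-B)=\Omega(N)$. However, $v(-B)\le1/8$ and $v(B)=\Omega(N)$.

*Proof.* The widths agree by symmetry of $Z$. At $x=(\mathbf 1+c)/2$, the gradient of $B$ is $c/16$. Replacing $x_i$ by $t$ changes $\partial_iB$ by at most $1/N$. Hence $w(B)\ge\frac1{16}\mathbb E\max_c\langle Z,c\rangle-1$. This is $\Omega(N)$ by (14) and the comparison of signs with Gaussians. Corollary 11 bounds $v(-B)$.

For $v(B)$, take $f_i(t)=\chi(1)\sigma_i(2t-1)$. Choosing the best point of $\mathcal C$ gives
$$\mathbb E\max\Phi_f\ge\chi(1)\big(1+c_0/\sqrt8\big)N.$$
For a silent rule, put $y_i=\mathbb E(2x_i-1)$ and $r=\|y\|_1/N$. The two conditional means of $2x_i-1$ given $\sigma_i$ lie in $[-1,1]$, so $\mathbb E\,\sigma_i(2x_i-1)\le1-|y_i|$. Replacing actions by their means as in Corollary 11 gives $\mathbb EB(x)\le N\chi(r)+1/8$. Since $\chi(r)\le r\chi(1)$,
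$$\mathbb E\Phi_f(x)\le N\chi(r)+N\chi(1)(1-r)+\tfrac18\le N\chi(1)+\tfrac18.$$
Subtracting the two bounds proves the claim. ∎

Thus $-B$ satisfies the criterion of Theorem 10 but fails that of Theorem 7, while $B$ fails both. The benefit $\frac12B(x)-\frac14\|x\|_2^2$ is concave and defines a large game. It differs from $B/2$ by a separable function, so it also fails both criteria. Concavity of the collective benefit alone is therefore not enough.

## 8 Conclusion

We characterized when agents with arbitrary prospect theoretic preferences can privately approach the maximum potential. Under pure privacy, the criterion is sublinear gradient complexity, and one round of local messages achieves it. Under approximate privacy in large games, the criterion is a sublinear value of communication for independent preferences. The constants in the general constructions grow quickly with the required accuracy. Optimal rates, efficient implementations, and an analogue of Theorem 10 for games that are not large remain open.
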